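# Learning Safe Equilibria in General Multi-Agent Control: Global Convergence and a Cube-Root Law for Training Violations

Claude

*Autonomous unpublished manuscript*

## Abstract

State-wise safety requires a multi-agent system to avoid violations at every step with probability one. The main theorem of MAS³AC asserts that, if every agent can protect itself against the others, training converges almost surely to a feasible *local* Nash equilibrium. We prove global guarantees under a weaker feasibility assumption. For finite general-sum stochastic games that have a safe joint policy, we give a learner whose iterates are eventually exactly safe. Their Nash gap against all safe deviations is $O(\sqrt{\log t/t})$ after $t$ samples. At every positive entropy temperature they converge almost surely to an exact feasible *global* Nash equilibrium. At temperature zero even a local equilibrium need not exist, so the original statement requires correction. Training causes finitely many violations, and we determine how many are needed. For $N$ agents with two actions each and a fixed number of non-violating states, the minimax number is $\Theta(2^N)$. If every agent can protect itself, it falls to $\Theta(N)$ for deterministic dynamics and to $\exp(\tilde\Theta(N^{1/3}))$ for stochastic dynamics. We also obtain exact safety and a vanishing global gap for continuous systems, and extend the guarantees to stability.

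## 1 Introduction

Multi-agent reinforcement learning (MARL) is increasingly proposed for systems in which a single failure is unacceptable. Vehicles, robots and generators pursue different objectives, while their safety depends on their joint behaviour. A useful learning guarantee should say whether the resulting controller is safe, whether any agent would abandon it, and how many failures were needed to find it.

The MAS³AC paper addresses the first two questions for general-sum tasks with unknown dynamics. Its main result (Informal Theorem 1, formally Theorem 3) asserts almost sure convergence to a feasible local Nash equilibrium. It assumes that each agent can satisfy its constraint whatever the others do, which excludes tasks where safety requires coordination. Optimality is local, safety holds only in the limit, and neither a rate nor a bound on training violations is given.

Bounding the violations is difficult. An action that has looked safe for a long time may turn out to carry a small risk. Removing it can make other agents' actions safe, and an equilibrium must account for those actions too. One discovery can therefore trigger a new round of dangerous exploration.

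**Contributions**:

- We prove convergence to *global* equilibrium with an explicit rate, and exact safety after finite time. The only feasibility assumption is the necessary one, that a safe joint policy exists (Theorem 1).
- We bound the violations over the entire infinite run, independently of the transition probabilities, and prove lower bounds for all learners. Under the feasibility assumption of MAS³AC, the answer for stochastic dynamics is $\exp(\tilde\Theta(N^{1/3}))$ (Theorem 2).
- For continuous deterministic systems with parameterized actors, we prove exact safety and a vanishing global gap at all but countably many constraint levels (Theorem 3). Stability can be added in both settings (Corollary 1).

These results concern new learning rules. We make no convergence claim for the gradient updates of MAS³AC.

## 2 Related Work

**Safe single-agent RL**: Castellano et al. (2023) learn almost-sure constraints by eliminating actions that have been seen to fail. Our fallback step uses this idea separately for each agent.

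**Safe multi-agent RL**: Equilibria under expectation constraints go back to Altman & Shwartz (2000). Learning guarantees are available for potential games (Jordan et al., 2024). For shared rewards under Slater's condition, Meng et al. (2026) report $O(\sqrt K)$ cumulative violation in $K$ iterations. The closest state-wise result is due to Li & Azizan (2024), who prove convergence to a generalized Nash equilibrium in finite deterministic *cooperative* games. McMahan (2024) computes correlated equilibria under almost-sure constraints when the model is known.

**Shielding**: Melcer et al. (2022) enlarge a safe joint action into a safe product of individual action sets. We borrow this construction. Later work learns shields (Melcer et al., 2025) or selects among certified ones (Adalat et al., 2026). Giving every permitted action positive probability is the trembling device of Selten (1975).

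**Challenges**: To our knowledge, the number of violations needed to learn a general-sum equilibrium under state-wise constraints has not been characterized. We reduce it to tracking a maximal member of a shrinking set family. Our recursion is in the spirit of randomized pivoting (Kalai, 1992; Matoušek et al., 1996). The lower bound uses nested size thresholds and a re-randomized counter, which recall Karp et al. (1988) and Matoušek & Szabó (2006). Both of our bounds are proved here in full.

## 3 Problem Formulation and Preliminaries

**Multi-Agent Reinforcement Learning**: Until Section 4.3, the state space $\mathcal X$ and the action sets $\mathcal U^i$ of the $N$ agents are finite, with $|\mathcal U^i|\ge2$. Write $\mathcal U=\prod_i\mathcal U^i$. The transition kernel and the rewards $r^i\in[0,1]$ are unknown. The discount factor is $\gamma\in(0,1)$, and $\mathcal X_0$ is the set of initial states. Agents randomize independently. A *successor* of $(x,u)$ is a next state of positive probability.

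**Safety**: Agent $i$'s constraint fails on $\mathcal X^i_{vio}$, and $\mathcal X_{vio}=\bigcup_i\mathcal X^i_{vio}$. Put
$$s=|\mathcal X\setminus\mathcal X_{vio}|,\qquad a=\sum_i(|\mathcal U^i|-1).$$

**Definition 1** *A joint policy is **safe from** $x$ if, started at $x$, it avoids $\mathcal X_{vio}$ forever with probability one. The states from which some joint policy is safe form $\mathcal X_{safe}$.*

For a temperature $\alpha\ge0$, the soft actor-critic value is
$$V^i_\pi(x)=\mathbb E\sum_{t\ge0}\gamma^t\big[r^i_t+\alpha\,\mathrm{Ent}(\pi^i(\cdot\mid h_t))\big],$$
where $h_t$ is the history. The case $\alpha=0$ is the ordinary return.

**Definition 2** *For $\pi$ safe from $x$, let*
$$\mathrm{Gap}(\pi,x)=\max_i\sup_{\tilde\pi^i}\big[V^i_{(\tilde\pi^i,\pi^{-i})}(x)-V^i_\pi(x)\big],$$
*where $\tilde\pi^i$ ranges over all history-dependent policies for which $(\tilde\pi^i,\pi^{-i})$ is safe from $x$. If the gap is zero, $\pi$ is a **feasible global Nash equilibrium** from $x$.*

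Deviations must keep the whole system safe, as in Li & Azizan (2024) and McMahan (2024). Section 5 shows why this is necessary.

We consider two hypotheses, stated precisely in Appendix B. Under *joint feasibility* (J), a safe joint policy exists. Under the stronger *unilateral feasibility* (U), each agent can protect itself, as MAS³AC assumes.

**Training**: In each round, a central learner chooses a non-violating state and a joint action. It observes one reward vector and one next state, together with the constraints that state violates. It then outputs a stationary joint policy. A *training violation* is a sample whose next state lies in $\mathcal X_{vio}$.

**Problem 1 (Safe Equilibrium Learning)** *Produce policies that are eventually safe from $\mathcal X_0$ and whose gap tends to zero, using as few training violations as possible.*

Our lower bounds require less. A learner is *consistent* on a class of games if, in each game of the class, the probability that its output is safe with gap below $1$ from every initial state tends to one.

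## 4 Methodology

### 4.1 State-wise safety and global equilibria via maximal shields

Let $\sigma$ be a deterministic stationary joint policy. For each non-violating state $x$, let $L(x)\subseteq\mathcal U$ be a list containing $\sigma(x)$ and its $a$ unilateral modifications.

**Definition 3** *Let $W$ be the largest set of non-violating states in which every state has a listed action whose successors all lie in $W$. For $x\in W$, let $R(x)=\prod_iR^i(x)$ be maximal among the nonempty product sets whose successors all lie in $W$. We call $(W,R)$ a **maximal shield**. A stationary policy **fills** it if its support is $R(x)$ at each $x\in W$ and it equals $\sigma$ elsewhere.*

The largest set exists because the defining property is preserved by unions.

**Lemma 1** *Let $\pi$ fill a maximal shield. Then $(\tilde\pi^i,\pi^{-i})$ is safe from $x$ if and only if $x\in W$ and $\tilde\pi^i$ almost surely uses only actions allowed by $R^i$.*

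Appendix C.1 gives the proof. The lemma turns the constrained game into an ordinary stochastic game, provided every allowed action has positive probability.

---

**Algorithm 1** Equilibrium learning with a tracked shield (details in Appendix A)

For epochs $e=1,2,\dots$, using at most $m_e$ samples of each state-action pair:

1. **Fallback.** Under (U), update $\sigma$ by elimination, and list $\sigma(x)$ and its unilateral modifications. Under (J), fix any $\sigma$ and set $L(x)=\mathcal U$.
2. **Region.** From the observed successors, compute $W$ and a listed action $\beta(x)$ that keeps each $x\in W$ inside $W$.
3. **Widening.** At each $x\in W$, maintain a maximal product set $R(x)\ni\beta(x)$ whose observed successors lie in $W$.
4. **Equilibrium.** Select an approximate equilibrium of the empirical shielded game. Mix it with the uniform policy on $R$, with weight $4^{-e}$, to obtain $\pi_e$.

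---

**Informal Theorem 1** *Almost surely, all but finitely many iterates are exactly safe, and their gap after $t$ samples is $O(\sqrt{\log t/t})$. For every $\alpha>0$, they converge to a feasible global Nash equilibrium. With the full lists used under (J), these statements hold from every state of $\mathcal X_{safe}$.*

Appendix C.2 states and proves the formal version, including a finite-sample bound.

### 4.2 The number of training violations

**Theorem 2** *There is an absolute constant $C$ such that the total number of training violations obeys the following bounds, for $s\ge2$. Each lower bound holds for every learner consistent on the stated class, on some game of that class.*

| | Class | Algorithm 1 | Lower bound |
|---|---|---|---|
| (a) | (U), deterministic dynamics | at most $5sa$ | $(s-1)a$ almost surely |
| (b) | (U), stochastic dynamics | at most $s^3\exp(Ca^{1/3}\log 2a)$ in expectation | $2^{\lfloor N^{1/3}/4\rfloor}-1$ with probability at least $1/2$ |
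| (c) | (J) | at most $s\lvert\mathcal U\rvert$ | $(s-1)(\lvert\mathcal U\rvert-1)/2$ in expectation |

*The lower bound in (b) holds for all large $N$, with $s=2$ and two actions per agent, so that $a=N$.*

The proof is in Appendix D. For the upper bound in (b), the learner commits to a random batch of actions that settles the status of at least $k^{2/3}$ of the $k$ undecided ones. Finding a batch costs $\exp(O(k^{1/3}))$ failures in expectation. Each level of the recursion replaces its batch only polynomially often, and there are $O(a^{1/3})$ levels. For the lower bound, we hide a binary counter with order $N^{1/3}$ digits in the safety constraint. With constant probability, every increment forces a violation.

**Remark 1** *The hard games in (b) contain very rare transitions, whose probabilities depend on the learner. The lower bound therefore rules out polynomial bounds that hold uniformly over transition probabilities. It does not rule out bounds that depend on them.*

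### 4.3 Continuous systems and stability

Now let the dynamics be continuous and deterministic. Agent $i$ has actors indexed by a compact set $\Theta_i$, such as neural networks acting on local observations. Its constraint is $b^i(x)\ge c$. A policy privately draws one actor at the start of an episode, and the gap is taken over all of $\Theta_i$.

Algorithm 2 (Appendix A.3) grows finite pools of actors, as in Lanctot et al. (2017). It fills the pools from coarse to fine resolution and gives coarse discoveries priority. Each resolution is then revised only finitely often, as in the finite-injury method (Friedberg, 1957).

**Informal Theorem 3** *Suppose that violations appear within a bounded time and that some actor profile is safe. For all but countably many levels $c$, the outputs of Algorithm 2 are eventually exactly safe and their global gap tends to zero.*

Call a policy *admissible* if it is safe and drives the state to a target $x_{desired}$ almost surely.

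**Informal Corollary 1** *If the target is absorbing in the finite case, or has a known local stabilizer in the continuous case, the algorithms can be modified so that their late iterates are admissible. The gap bounds then hold against admissible deviations.*

The formal versions and proofs are in Appendix E.

## 5 Examples

Two hand-solved games answer **Q1**: can the iterates be required to converge to an exact equilibrium when $\alpha=0$? and **Q2**: can a deviator be allowed to respect only its own constraint? Each game has an idle step, one simultaneous decision, and then absorption.

**Zero temperature**: Two workers choose $u^1,u^2\in\{0,1\}$, and an inspector chooses $k\in\{1,2\}$. Both workers' constraints fail exactly when $u^1=u^2=1$. The inspector has no constraint. Worker $j$ receives $\frac14+u^j(\mathbf 1[k=j]-\frac14)$, and the inspector receives $1-u^k$.

Let $q_j$ be worker $j$'s probability of playing $1$, and let $y_j$ be its probability of being inspected. Safety requires $\min(q_1,q_2)=0$. At a feasible local equilibrium, the inspector therefore puts no weight on a worker with $q_j>0$. Such a worker would gain by lowering $q_j$, so $q_1=q_2=0$. But then a worker with $y_j\ge\frac12$ gains by raising $q_j$. All these deviations are safe and can be arbitrarily small. Hence no feasible local equilibrium exists.

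This game satisfies (U), and violations occur within two steps. Its critics extend to polynomials in the actions and policy probabilities, so the boundedness and Lipschitz hypotheses of MAS³AC hold. That theorem thus fails in its stated generality, and the answer to Q1 is no.

**Individual constraints**: Three agents on a cycle choose $u^i\in\{0,1\}$ and receive $u^i$. Agent $i$'s constraint fails when $u^i=u^{i+1}=1$, so (U) holds. Under a safe policy at most one agent ever plays $1$. Some consecutive agents $i,i+1$ therefore both play $0$, and agent $i$ gains $1$ by switching without violating its own constraint. The answer to Q2 is no, at every temperature. Jordan & Kamgarpour (2025) give a related example for non-shared constraints.

## 6 Conclusion and Limitations

Safe global equilibria of finite general-sum games can be learned whenever safety is possible: exactly at positive temperature, and to any accuracy at temperature zero. Unilateral feasibility is unnecessary for convergence. Its effect is to reduce the number of training violations, by an amount that depends sharply on whether the dynamics are random.

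Several limitations remain. Training is centralized and uses resets, the sample count scales with $|\mathcal U|$, and we do not claim computational efficiency. Theorem 2(b) leaves a logarithmic gap in the exponent, and its dependence on $s$ is not optimized. The gap compares only exactly safe deviations, some of which are excluded by rarely played actions. Theorem 3 assumes finitely many initial states and gives no rate or violation bound.

## A Update Rules

### A.1 Records, fallback and equilibrium selection

Fix $\delta\in(0,1)$ and put
$$m_e=\Big\lceil\frac{16^e}{2}\log\frac{2^{e+1}s|\mathcal U|(N+2^{s+1})}{\delta}\Big\rceil,\quad B=1+\alpha\log\max_i|\mathcal U^i|,\quad \Delta_e=\frac{2B\,4^{-e}}{(1-\gamma)^2}.$$

Regard the samples of every pair $(x,u)$ as drawn in advance, in an infinite table independent of the learner's coins. To *inspect* a pair in epoch $e$ is to read its entries until $m_e$ have been read in total or a violation has appeared. Its *record* $Z_e(x,u)$ is the set of next states that such an inspection reveals.

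Records depend only on the table and increase with $e$. Each pair causes at most one training violation. All ties below are broken by fixed orders.

**Step 1, under (U).** Every agent keeps a set of undeleted actions at each non-violating state, initially $\mathcal U^i$. A state is *lost for $i$* if it lies in $\mathcal X^i_{vio}$ or all of agent $i$'s actions there are deleted. Let $\sigma^i(x)$ be the first undeleted action, or a fixed default if there is none.

Inspect $(x,\sigma(x))$ at the states lost for nobody, one at a time. If the record contains a state lost for some agent $i$, delete $\sigma^i(x)$ immediately. Repeat until no deletion applies. Deletions are permanent.

**Step 2.** Inspect all listed pairs. Compute $W$ as in Definition 3, with records in place of successors, and choose $\beta$.

**Step 4.** Step 3 inspects all pairs in the shield. Their empirical rewards and transitions define a game on $W$ with action sets $R^i(x)$. Let $\Pi_R$ be its polytope of stationary policies. Let $\hat g_e(\pi)$ be the largest unilateral gain in this game, over all agents and starting states. Put
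$$E_e=\{\pi\in\Pi_R:\hat g_e(\pi)\le2\Delta_e\}.$$
This set is nonempty and compact, as shown in Appendix C.2.

For each possible shield, fix a continuous surjection $\varphi:[0,1]\to\Pi_R$, that is, a space-filling curve. With $z_e=\min\varphi^{-1}(E_e)$, output
$$\pi^i_e=(1-4^{-e})\,\varphi(z_e)^i+4^{-e}\,\mathrm{Unif}(R^i)\quad\text{on }W,$$
and $\pi_e=\sigma$ elsewhere. The curve is needed only for convergence of the policies. Any member of $E_e$ gives the safety and gap bounds.

### A.2 The widening step

Fix $x\in W$, and let $V=\{(i,v):v\in\mathcal U^i,\ v\ne\beta^i(x)\}$, so $|V|=a$. A set $S\subseteq V$ represents the product
$$\prod_i\big(\{\beta^i(x)\}\cup\{v:(i,v)\in S\}\big).$$
Call $S$ *alive* if every joint action in this product has its record inside $W$, and *dead* otherwise.

A *test* of $S$ inspects these joint actions one at a time and stops at the first failure. A successful test causes no violation. A failed test causes at most one.

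Step 3 restarts whenever $(W,\beta)$ changes. At each start or restart, it makes one greedy pass through $V$ to find a maximal alive set, which it retests in every epoch. If that set dies, it switches to the following tracker until the next restart.

**Tracker.** Keep a stack of *frames* $(S,A)$, initially $(\emptyset,V)$. In each epoch, test and pop frames until the top set is alive. Then, while the top frame $(S,A)$ has $k=|A|>0$, put $D=\lceil k^{2/3}\rceil$ and create a child as follows. For $d=0,1,\dots,D$:

1. Draw independent uniform $d$-subsets $Q\subseteq A$ until $S\cup Q$ is alive.
2. Compute $A'=\{v\in A\setminus Q:S\cup Q\cup\{v\}\text{ is alive}\}$.
3. If $|A'|\le k-D$, push $(S\cup Q,A')$ and leave the loop.

The loop ends by $d=D$. If it continues past $d$, then $A'\ne\emptyset$, so the next rejection sampler terminates almost surely.

In every frame, $S\cup\{v\}$ is dead for all $v\notin S\cup A$. Thus the top set is maximal once $A=\emptyset$, and it defines $R(x)$.

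### A.3 Algorithm 2: pools of actors

Fix a dense sequence of *candidates* in each $\Theta_i$. Also fix one enumeration of all agents' candidates and one of all candidate profiles. Epoch $e$ uses the first $e$ candidates of each agent. A profile *passes* if its length-$e$ rollouts from all initial states have no violation.

1. Initialize singleton pools $R^i$ with the first passing profile. If there is none, skip the epoch.
2. For resolutions $k=1,\dots,e$, repeat the following while possible. Add to its agent's pool the first candidate $\theta_i$ that is farther than $1/k$ from $R^i$ and passes with every profile in $R^{-i}$.
3. Compute a Nash equilibrium of the finite game on the pools, with returns truncated after $e$ steps. Mix each agent's strategy with the uniform distribution on its pool, with weight $1/e$. Output the result $\mu_e$.

## B Assumptions

**Assumption J** $\mathcal X_0\subseteq\mathcal X_{safe}$.

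Problem 1 has no solution without it.

**Assumption U** *Let $\mathcal X^i_{rob}$ be the set of states from which agent $i$ can avoid $\mathcal X^i_{vio}$ almost surely while the others act uniformly at random. Then $\mathcal X_0\subseteq\bigcap_i\mathcal X^i_{rob}$.*

This is the self-protection requirement in Assumption 4 of MAS³AC, imposed against one policy of the other agents.

**Assumption C** (continuous systems only) *The state, action and parameter spaces are compact metric spaces, and $\mathcal X_0$ is finite. The deterministic dynamics, the rewards $r^i\in[0,1]$, the margins $b^i$ and the deterministic actors $\pi^i(x;\theta_i)$ are jointly continuous. Some actor profile is safe from $\mathcal X_0$. There is a time $T$ such that any trajectory from $\mathcal X_0$ under an actor profile that violates a constraint does so by time $T$.*

The last condition corresponds to Assumption 1 of MAS³AC. The learner does not know $T$, and it observes only rewards and violation flags.

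## C Appendix for State-Wise Safety and Global Equilibria

### C.1 Proof for Lemma 1

A policy that starts in $W$ and respects $R^i$ keeps the state in $W$, so it is safe.

Conversely, suppose $(\tilde\pi^i,\pi^{-i})$ is safe from $x$. Let $Y$ be the set of states outside $W$ that it visits with positive probability. These states are non-violating. At $y\in Y$ the others play $\sigma^{-i}(y)$, so any joint action played there with positive probability is listed. Its successors lie in $W\cup Y$. Hence $W\cup Y$ has the property defining $W$, and $Y=\emptyset$. In particular $x\in W$.

Suppose agent $i$ plays $v$ at $y\in W$ with positive probability. By independence and full support, $v$ meets every element of $R^{-i}(y)$ with positive probability. All resulting successors lie in $W$. Maximality of $R(y)$ gives $v\in R^i(y)$. ∎

### C.2 Formal version and proof for Theorem 1

**Theorem 1** *Assume (J) or (U), and run the corresponding version of Algorithm 1 with $\alpha\ge0$. Let $p$ be the smallest positive transition probability, which the learner does not know. The following hold with probability at least $1-\delta$ for all $e$ with $4^{-e}<p$, and almost surely for all large $e$.*

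1. *The region $W_e$ contains $\mathcal X_0$. In the version for (J), it equals $\mathcal X_{safe}$.*
2. *From every $x\in W_e$, the policy $\pi_e$ is safe and $\mathrm{Gap}(\pi_e,x)\le(N+3)\Delta_e$.*
3. *Let $H^i(x)=-\mathbb E_{\pi_e}\sum_t\gamma^t\mathbf 1[x_t\in\mathcal X^i_{vio}]$. Then $\min_iH^i$ is a global barrier certificate: it vanishes on the invariant set $W_e$ and is negative elsewhere.*

*At most $s|\mathcal U|m_e$ samples are used through epoch $e$. Almost surely, $W_e$ eventually equals a fixed set $W$, and $\pi_e$ converges to a policy $\pi^*$ that is safe from $W$. If $\alpha>0$, then $\mathrm{Gap}(\pi^*,x)=0$ for every $x\in W$.*

**Proof.** *Accurate epochs.* Merge the violating states into one outcome. Call epoch $e$ accurate if the first $m_e$ table entries of every pair estimate its mean rewards within $4^{-e}$ and its transition law within $4^{-e}$ in total variation. Apply Hoeffding's inequality to the $N$ rewards and $2^{s+1}$ outcome events of each pair. Epoch $e$ is then inaccurate with probability at most $\delta2^{-e}$.

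By the union bound and Borel–Cantelli, it suffices to prove claims 1–3 for an accurate epoch with $4^{-e}<p$. In such an epoch, a pair that can violate has a violation in its record. Every other record is the full successor set. Steps 2 and 3 therefore produce a maximal shield of the true game.

*The region.* With full lists, $W_e=\mathcal X_{safe}$. Indeed, $\beta$ is safe on $W_e$, and the states visited by any safe policy form a set with the property in Definition 3.

Now assume (U). At each $x\in\mathcal X^i_{rob}$, agent $i$ has an action whose successors lie in $\mathcal X^i_{rob}$ whatever the others play. Any first action used by a witnessing policy will do. By induction on deletions, this action is never deleted and no state of $\mathcal X^i_{rob}$ becomes lost for $i$. When Step 1 ends, the states lost for nobody therefore contain $\mathcal X_0$. They are closed under the records of $\sigma$, so they lie in $W_e$.

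Since $\pi_e$ fills the shield, Lemma 1 shows that it is safe exactly from $W_e$. This proves claims 1 and 3 and the safety part of claim 2.

*Shielded equilibria.* Let $g$ be the analogue of $\hat g_e$ for the true shielded game. Against stationary opponents, an agent faces a finite discounted decision problem, which has an optimal stationary policy. Its Bellman operator is a contraction depending continuously on the opponents' policies. Hence $g$ is continuous.

Moreover, $g$ has a zero. For $\alpha=0$, this is Fink's (1964) theorem that every finite discounted stochastic game has a stationary policy profile that is an equilibrium from every state. For $\alpha>0$, the response optimal from every state is the softmax of the optimal action values. It is unique, continuous in the opponents' policies, and fully supported on $R^i$. Brouwer's theorem gives a zero of $g$, and every zero has full support. The same arguments apply to $\hat g_e$, so $E_e$ is nonempty and compact.

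*The gap.* Consider two Markov chains with payoffs in $[0,B]$. Suppose their payoffs differ by at most $\xi$ and their kernels by at most $\xi$ in total variation. Their values satisfy
$$\|V-V'\|_\infty\le\xi+\frac{\gamma\xi B}{1-\gamma}+\gamma\|V-V'\|_\infty,\qquad\text{so}\qquad\|V-V'\|_\infty\le\frac{\xi B}{(1-\gamma)^2}.\tag{1}$$
Thus $|g-\hat g_e|\le\Delta_e$, and $g\le3\Delta_e$ on $E_e$.

Uniform mixing changes the joint action law by at most $N4^{-e}$ in total variation and does not decrease any agent's entropy. By (1), an agent's value falls by at most $N\Delta_e/2$, and its best-response value rises by at most the same amount. Lemma 1 now gives
$$\mathrm{Gap}(\pi_e,x)\le g(\pi_e)\le(N+3)\Delta_e.$$
The number $t$ of samples lies between $m_e$ and $s|\mathcal U|m_e$, and $m_e=\Theta(e\,16^e)$ for a fixed game. Hence the gap is $O(\sqrt{\log t/t})$.

*Convergence.* The records and $\sigma$ eventually stop changing, and then so does the shield. For all large $e$,
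$$\{g=0\}\subseteq E_{e+1}\subseteq\{g\le3\Delta_e/4\}\subseteq E_e.$$
Therefore $z_e$ is eventually nondecreasing and has a limit $z^*$. On $W$ we obtain $\pi_e\to\pi^*=\varphi(z^*)$, with $g(\pi^*)=0$. This policy respects the shield and is safe. If $\alpha>0$, it fills the shield, so Lemma 1 gives zero gap. ∎

## D Appendix for the Number of Training Violations

### D.1 The tracking lemma

**Lemma 2** *Fix a decreasing sequence of downward-closed families of alive subsets of $V$, each containing $\emptyset$. Over the whole sequence, the tracker makes at most $\exp(O(a^{1/3}\log2a))$ failed tests in expectation.*

**Proof.** Consider a frame $(S,A)$ with $k=|A|\ge1$, at an epoch when it creates a child. Let $n_d$ count the $d$-subsets $Q\subseteq A$ for which $S\cup Q$ is alive, and put $\rho_d=n_d/\binom kd$. Call such a subset *good* if it satisfies the pushing condition. Let $f_d$ be the fraction that are good, with $f_d=1$ if $n_d=0$.

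*Cost of one child.* An alive subset that is not good has at least $k-D+1$ alive one-element extensions. Generating a uniform $(d+1)$-set by extending a uniform $d$-set gives
$$\rho_{d+1}\ge\rho_d(1-f_d)\frac{k-D+1}{k}.$$
Since $\rho_0=1$, the probability that the loop reaches $d$ is
$$\prod_{j<d}(1-f_j)\le\rho_d\Big(\frac{k}{k-D+1}\Big)^d.$$
Once there, rejection sampling takes $1/\rho_d$ tests on average. The expected number of tests needed to create the child is therefore at most
$$(D+1)\Big[\Big(\frac{k}{k-D+1}\Big)^D+k\Big]=\exp(O(k^{1/3})).\tag{2}$$

*Number of children.* Define the potential $\Phi=\sum_{d=0}^D\log(1+n_d)$. It is nonincreasing over epochs and at most $(D+1)k$. Assign death time $\infty$ to sets that never die, and put $n_d=0$ at time $\infty$.

Let $q_d$ be the probability that the loop stops at $d$. Then $q_d\le f_d$ and $\sum_dq_d=1$. Given $d$, the chosen $Q$ is uniform among the $f_dn_d$ good subsets. On average, at least half of these die no later than $S\cup Q$ does. Removing $j$ of the $n_d\ge1$ sets lowers $\log(1+n_d)$ by at least $j/(2n_d)$. The expected fall of $\Phi$ during the child's lifetime is thus at least
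$$\frac14\sum_dq_df_d\ge\frac14\sum_dq_d^2\ge\frac1{4(D+1)}.$$
This holds conditionally on the past for each child. The next child is created only when the previous one dies. Summing the falls, the expected number of children is at most $4k(D+1)^2\le16a^3$.

*Depth.* Each push lowers $|A|^{1/3}$ by at least $D/(3k^{2/3})\ge1/3$. The depth is therefore at most $3a^{1/3}$. The expected number of frames at depth $j$ is at most $(16a^3)^j$. Each costs (2) in expectation to create, and one failed test to pop. Summing over depths proves the lemma. ∎

### D.2 Proof for the upper bounds in Theorem 2

Each pair causes at most one violation, which proves (c).

Under (U), every violation in Step 1 causes a deletion. There are at most $s\sum_i|\mathcal U^i|\le2sa$ deletions.

With deterministic dynamics, the records are complete in the first epoch. Step 2 causes at most $s(a+1)$ violations. The greedy passes cause at most $sa$, and their outputs never die. The total is at most $5sa$, which proves (a).

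With stochastic dynamics, each deletion changes $\sigma$ at one state. At most $(s+2sa)(a+1)$ pairs are ever listed, which bounds the violations in Step 2. Each record changes at most $s+1$ times, so $(W,\beta)$ changes $O(s^2a^2)$ times.

Condition on the sample table. Steps 1 and 2 use no coins, so the restart times are now fixed. Between restarts, the alive sets at each state form a fixed decreasing sequence of downward-closed families containing $\emptyset$. Lemma 2 applies, and the greedy stage adds at most $a+1$ failed tests. Summing over states and restarts proves (b). ∎

### D.3 Proof for the lower bound in Theorem 2(b)

Let $N$ be large, and put
$$\nu=\lfloor N^{1/3}/4\rfloor,\quad M=2^\nu,\quad w=\lfloor N/(2\nu)\rfloor,\quad\lambda=\lfloor N/(4\nu)\rfloor,\quad\varepsilon=2\nu N\exp(-2\nu).$$
Then $w\lambda/N\ge N/(32\nu^2)\ge2\nu$, and $M\varepsilon\to0$.

**Step 1: random covers.** A *block* is a set of $N-w$ agents. Let $h(\ell)$ be the probability that a uniform block contains a given $\ell$-set. Then $h(\ell+1)\le(1-w/N)h(\ell)$.

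For $\ell\le N/2$, a sample of $\lceil N/h(\ell)\rceil$ independent blocks leaves some $\ell$-set uncovered with probability at most $2^N\exp(-N)<1$. So at most $2N/h(\ell)$ blocks suffice to cover all $\ell$-sets. Fix such a collection, permute the agents uniformly at random, and take all subsets of the permuted blocks. Call the resulting family an *$\ell$-cover*.

An $\ell$-cover contains every set of size at most $\ell$. It contains a given set of size at least $\ell+\lambda$ with probability at most
$$2N\,\frac{h(\ell+\lambda)}{h(\ell)}\le2N\exp(-2\nu).\tag{3}$$

**Step 2: a hidden counter.** For each binary string $z$ of length $k\in\{1,\dots,\nu\}$, draw an independent $(2k-z_k)\lambda$-cover $\mathcal D_z$. Identify $j=1,\dots,M$ with the strings of length $\nu$ in lexicographic order. Define
$$\mathcal L_j=\bigcap_{z\text{ a nonempty prefix of }j}\mathcal D_z,\qquad\mathcal K_j=\bigcup_{j'\ge j}\mathcal L_{j'}.$$
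Let $\mathcal K_0$ contain all sets, and let $\mathcal K_{M+1}$ be empty. The families $\mathcal K_j$ are downward closed and decreasing.

Every member of $\mathcal L_j$ lies in an intersection of $\nu$ blocks, one from each of its covers. This intersection belongs to $\mathcal L_j$ and has size at least $N-\nu w\ge N/2$. Hence every maximal member of $\mathcal K_j$ has size at least $N/2$.

**Claim.** *Condition on the covers used by $\mathcal L_1,\dots,\mathcal L_j$. If a fixed set $S$ satisfies $S\notin\mathcal L_j$ or $|S|\ge N/2$, then $\Pr(S\in\mathcal K_{j+1})\le\varepsilon$.*

To prove this, suppose $S\in\mathcal L_{j'}$ for some $j'>j$. Let $k$ be the first position where the strings differ, so $j$ has digit $0$ there and $j'$ has digit $1$.

We first show $|S|\ge2k\lambda$. This is clear if $|S|\ge N/2$. Otherwise $S\notin\mathcal L_j$, although $S$ belongs to the $k-1$ covers shared by $j$ and $j'$. It must miss a cover of $j$ at position $k$ or later. Each of those contains all sets of size at most $2k\lambda$.

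Also, $S$ lies in the cover indexed by the first $k-1$ digits of $j$ followed by $1$. This is a $(2k-1)\lambda$-cover, and it is independent of the conditioning. Applying (3) and summing over $k$ proves the claim.

**Step 3: the games.** There is one initial state, an absorbing goal, and an absorbing crash state for each agent. At the initial state, agent $i$ chooses $u^i\in\{0,1\}$ and receives $u^i$. All other rewards are zero. Identify a joint action with the set $S$ of agents playing $1$.

In game $G_j$, a set $S\in\mathcal K_{l-1}\setminus\mathcal K_l$ with $l\le j$ crashes with probability $p_l>0$, chosen below. Sets in $\mathcal K_j$ never crash. Without a crash, the system moves to the goal. A crash violates only the constraint of agent $\min S$. Each agent can protect itself by playing $0$, so (U) holds.

For an output policy, let $F$ be the set of agents that play $1$ with positive probability. Safety in $G_j$ forces $F\in\mathcal K_j$. If $F\cup\{i\}\in\mathcal K_j$ for some $i\notin F$, agent $i$ can safely gain $1$. Thus a safe output with gap below $1$ makes $F$ maximal in $\mathcal K_j$.

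Put $\eta=1/(12M)$, $p_1=1$ and $T_0=0$. Given $p_1,\dots,p_j$, consistency provides a round $T_j>T_{j-1}$ at which $F$ is maximal in $\mathcal K_j$ with probability at least $1-\eta$ in $G_j$. There are finitely many realizations of the covers, so one $T_j$ works for all of them. Set $p_{j+1}=\eta/T_j$. These numbers are deterministic, and the $p_j$ decrease.

The *real run* is the learner's run in $G_M$. *Phase $j$* consists of rounds $T_{j-1}+1,\dots,T_j$. Let $F_j$ be the set output at round $T_j$.

**Step 4: a run that cannot see the future.** Define a *blind run* with the following responses in phase $j$. A set $S\in\mathcal L_j$ never crashes. Any other set crashes with probability $p_{l+1}$, where $l<j$ is the last index with $S\in\mathcal L_l$, or $l=0$ if there is none.

Through phase $j$, this run depends on the covers only through $\mathcal L_1,\dots,\mathcal L_j$. For $S\notin\mathcal K_j$, its crash probability equals the real one. Couple the two runs using the same learner coins and the same uniform random variable in each round. Consider four bad events.

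1. *Some real output $F_j$ is not a maximal member of $\mathcal K_j$.* The runs in $G_M$ and $G_j$ differ by round $T_j$ with probability at most $T_jp_{j+1}=\eta$. This event therefore has probability at most $2M\eta$.
2. *In some phase $j$, the real run crashes on a member of $\mathcal K_j$.* This has probability at most $M\eta$.
3. *One of the first $M$ blind crashes occurs, in some phase $j$, on a member of $\mathcal K_j$.* The crashing set is outside $\mathcal L_j$, so it would have to lie in $\mathcal K_{j+1}$. Apply the Claim conditionally on the blind history through phase $j$, and sum over these crashes. The probability is at most $M\varepsilon$.
4. *For some $1\le j<M$, the set $\tilde F_{j+1}$ has size at least $N/2$ and lies in $\mathcal K_{j+1}$.* Here $\tilde F_{j+1}$ is the output at round $T_{j+1}$ obtained by continuing the blind history from round $T_j$ with no further crashes. It is determined by that history and the learner's coins. By the Claim, the probability is at most $M\varepsilon$.

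For large $N$, the total is at most $1/4+2M\varepsilon\le1/2$.

Suppose none of these events occurs. The exclusion of events 2 and 3 makes the runs agree through the $M$-th blind crash or round $T_M$, whichever comes first. In the first case, the real run has $M$ violations.

In the second case, suppose phase $j+1$ had no crash. Then $F_{j+1}=\tilde F_{j+1}$. As event 1 fails, this set is maximal in $\mathcal K_{j+1}$ and so has size at least $N/2$. That is event 4, a contradiction. Hence each of the phases $2,\dots,M$ contains a violation.

There are thus at least $M-1$ violations with probability at least $1/2$. Averaging over the covers yields a fixed game with this property. ∎

### D.4 Proof for the lower bounds in Theorem 2(a) and (c)

Use $s-1$ initial states and an absorbing goal. Every joint action at an initial state leads deterministically to the goal or to an absorbing crash. Rewards are zero unless stated otherwise.

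For (a), let only the all-zero action reach the goal. Charge each crash to the first agent with a nonzero action, so that (U) holds. Fix an initial state and one of the $a$ unilateral modifications of the all-zero action. In an alternative game, let this pair reach the goal and pay the deviator $1$.

Any policy safe in the first game has gap at least $1$ in the alternative. The runs coincide if the pair is never sampled. Consistency therefore forces it to be sampled almost surely, which gives $(s-1)a$ violations.

For (c), give each initial state exactly one safe joint action, chosen independently and uniformly. Fix a state $x$ and the safe actions elsewhere. Consider the auxiliary run in which every sample at $x$ crashes. If two actions at $x$ are never sampled in it, the runs with either of them safe both coincide with it. No output is safe in both games, so consistency makes this event null.

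Order the actions by their first sampling in the auxiliary run, placing an unsampled action last. If the safe action has rank $j$, the learner incurs at least $j-1$ violations at $x$. This averages to $(|\mathcal U|-1)/2$. Summing over $x$ and fixing a worst game proves the bound. ∎

## E Appendix for Continuous Systems and Stability

### E.1 Formal version and proof for Theorem 3

Let $J^i(\theta)$ be agent $i$'s discounted return, averaged over $\mathcal X_0$. It is a uniform limit of continuous functions on a compact space. Let $\omega$ be a common modulus of continuity of the $J^i$ in each agent's parameter.

**Theorem 3** *For a fixed continuous system and fixed candidate sequences, there is a countable set $\mathcal E\subset\mathbb R$ with the following property. If $c\notin\mathcal E$ and Assumption C holds at level $c$, then $\mu_e$ is safe from $\mathcal X_0$ for all large $e$, and*
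$$\max_i\ \sup_{\theta_i\in\Theta_i:\ (\theta_i,\mu_e^{-i})\text{ safe}}\big[J^i(\theta_i,\mu_e^{-i})-J^i(\mu_e)\big]\longrightarrow0.$$

By linearity, the same holds for safe mixtures of deviations.

**Proof.** *Exceptional levels.* Let $\psi_T(\theta)$ be the minimum of $b^i(x_t)$ over agents, initial states and times $t\le T$. This function is continuous. For a finite product $R^{-i}$ of candidates, so is
$$\theta_i\mapsto\min_{\theta_{-i}\in R^{-i}}\psi_T(\theta_i,\theta_{-i}).$$
Let $\mathcal E$ contain the local maximum values of all these functions, including the $\psi_T$, over all $T$, $i$ and $R^{-i}$. There are countably many functions. Each local maximum value is the supremum over some member of a countable base of open sets. Hence $\mathcal E$ is countable.

For $c\notin\mathcal E$, any point where one of these functions is at least $c$ is a limit of points where it exceeds $c$. By continuity and density, those points can be taken to be candidates. Thus a safe candidate profile exists, and

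$(\ast)$ every $\theta_i$ that is safe against a finite candidate product $R^{-i}$ is a limit of candidates that are safe against $R^{-i}$.

*Each resolution settles.* For $e\ge T$, passing is equivalent to safety. Every profile in the pools passes, so $\mu_e$ is safe for all large $e$.

Consider the ideal run of steps 1 and 2 that uses all candidates and true safety. Compactness allows only finitely many additions at each resolution. Let $R_k$ be its pools after resolution $k$.

Fix $k$. Take $e\ge\max(k,T)$ so large that the ideal initial profile and all additions through resolution $k$ are available. At each step, the actual eligible candidates form a subset of the ideal ones, and this subset contains the first ideal one if there is any. By induction, the runs agree through resolution $k$. The final pools of epoch $e$ therefore contain $R_k$.

*The gap.* Let $(\theta_i,\mu_e^{-i})$ be safe. Since $\mu_e$ has full support on the pools, $\theta_i$ is safe against $R_k^{-i}$. The ideal run stopped adding at resolution $k$, so every candidate safe against $R_k^{-i}$ is within $1/k$ of $R_k^i$. By $(\ast)$, so is $\theta_i$.

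Replace $\theta_i$ by its nearest pool member, and account for truncation and uniform mixing. Its gain is at most
$$\omega(1/k)+\frac{2(\gamma^e+N/e)}{1-\gamma}.$$
This bound is uniform in $\theta_i$. Let $e\to\infty$ and then $k\to\infty$. ∎

### E.2 Formal version and proof for Corollary 1

**Corollary 1** *Define the gap using admissible deviations.*

*(i) In a finite game, let $x_{desired}$ be absorbing and non-violating, and suppose a policy admissible from $\mathcal X_0$ exists. A modification of Algorithm 1 has eventually admissible iterates, the gap bound of Theorem 1, and the upper bound of Theorem 2(c). For $\alpha>0$, it converges almost surely to an admissible equilibrium. If a deterministic stationary admissible policy is known, the upper bounds (a) and (b) hold for deterministic and stochastic dynamics, respectively.*

*(ii) In Theorem 3, suppose some actor profile is admissible. Suppose also that, on a known open neighbourhood $O$ of $x_{desired}$, all actors use a controller that keeps $O$ safe and invariant and drives it to $x_{desired}$. Then a modification of Algorithm 2 has eventually admissible outputs and vanishing gap.*

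**Proof.** (i) Use full lists, or take the known policy as $\sigma$ and skip elimination. In Step 2, additionally require that every state of $W$ have a path to $x_{desired}$ through listed actions that stay in $W$. Unions preserve this property, so a largest such $W$ exists. Choose $\beta$ along shortest paths.

Once the records are complete, $W$ contains $\mathcal X_0$, because the states visited by the assumed policy form such a set. A policy filling the shield stays in the finite set $W$ and has a positive-probability path to the absorbing target from each state. It is therefore admissible.

For an admissible deviation, the set $W\cup Y$ in the proof of Lemma 1 also has the path property: follow the deviation until it enters $W$, and then follow $\beta$. Hence admissible deviations respect $R^i$, and their gain is bounded by $g$. The estimates in Appendices C.2 and D.2 now apply unchanged.

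(ii) Let a profile pass if every rollout enters $O$ within $e$ steps without a violation. Passing implies admissibility, and every admissible profile eventually passes. These two facts suffice for the comparison with the ideal run, which now uses admissibility.

Entering $O$ from every initial state is an open condition on the parameters. Thus an admissible candidate profile exists, and $(\ast)$ holds with "admissible" in place of "safe". The proof of Theorem 3 gives the conclusion. ∎
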